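# Optimal piecewise constant Dirichlet controls for continuous targets: interfaces of full dimension and a sharp square Dini threshold

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Very weak solutions and Zygmund spaces on the boundary
3. Stationary designs for continuous targets
4. Construction of optimal designs
5. Discontinuous targets and regular interfaces
6. Conclusion

**Abstract.** We consider $L^2$ tracking for the Poisson equation with a Dirichlet control that takes at most $M$ values. The domain is smooth and bounded, of dimension two or three, with connected boundary, and the source is bounded. We determine the designs that satisfy the topological optimality condition for some target continuous up to the boundary: they are exactly those whose control is smooth in the sense of Kahane. Their interface is therefore empty or has the Hausdorff dimension of the whole boundary. If two different control values are allowed, then a target with concave modulus of continuity $\omega$ and a non-constant optimal control exists if and only if $\int_0^1\omega(t)^2\,dt/t=\infty$. For bounded targets we show that a regular interface requires the target to jump by at least half the jump of the control. The factor one half is attained on the ball.

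## 1 Introduction

Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be a bounded domain whose boundary $\Gamma$ is $C^\infty$ and connected. Let $f,u_{\rm ref}\in L^\infty(\Omega)$, $\lambda\ge0$, $M\ge2$ and $a\le b$ in $\mathbf R^M$. Sturm [17] proposed to minimise
$$
\mathcal J(S):=\min_{a\le\alpha\le b}J(S,\alpha),\qquad J(S,\alpha):=\int_\Omega(u_{S,\alpha}-u_{\rm ref})^2\,dx+\lambda|\alpha|^2, \tag{1.1}
$$
over partitions $S=(S_1,\dots,S_M)$ of $\Gamma$. Here $u_{S,\alpha}$ is the very weak solution of
$$
-\Delta u=f\ \text{ in }\Omega,\qquad u=\alpha_S:=\sum_{i=1}^M\alpha_i\chi_{S_i}\ \text{ on }\Gamma. \tag{1.2}
$$
He computed the topological derivatives of $\mathcal J$. He then used a level-set method to look for *stationary* designs, at which all these derivatives are non-negative. In his experiments the target is itself a state, and so it is discontinuous at the boundary. The existence of stationary designs for other targets is not discussed.

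In this paper we determine how far that approach reaches for continuous targets.

- A pair $(S,\alpha)$ is stationary for some $u_{\rm ref}\in C(\overline\Omega)$ if and only if the means of $\alpha_S$ over adjacent small cubes are asymptotically equal. Unless $\alpha_S$ is constant, its interface then has Hausdorff dimension $d-1$, whereas a regular interface has dimension $d-2$ (Theorem 3.7).
- If the modulus of continuity of the target satisfies
$$
\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty, \tag{1.3}
$$
then every stationary pair has a constant control (Theorem 3.7).
- Let $\omega$ be any concave modulus violating (1.3), and let the box $[a,b]$ allow two different values. Then there is a target with modulus $O(\omega)$ for which (1.1) is solved by open sets with a non-constant control (Theorem 4.2).
- If the control of a stationary pair jumps from $\alpha_j$ to $\alpha_i$ across a regular interface, then the target has oscillation at least $\frac12|\alpha_i-\alpha_j|$ there. Equality occurs on the ball (Theorem 5.1).

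For moduli that behave like $|\log t|^{-\beta}$, non-constant optimal controls thus occur exactly when $\beta\le1/2$.

With a Tikhonov term on the boundary, the regularity of optimal Dirichlet controls follows from a projection formula; see [3]. Problem (1.1) has no such term. For regularity of the switching set in other control problems we refer to [8]. Christof [6] constructed an $L^2$ target for a parabolic boundary control problem whose solution switches countably often. Like him, we build the target from a prescribed switching function.

The closest regularity theory is that of the two-phase thin obstacle problem. Our optimality system reduces locally to $(-\Delta)^{1/2}v+\gamma=h$, where $\gamma$ is a selection of the Heaviside graph of $v$. For constant $h$, Allen, Lindgren and Petrosyan [2] proved that $v$ is Lipschitz and that its two phases do not touch. For a continuous target, however, $h$ is in general only a distribution. The subharmonicity of the two phases, which [2] uses, is then unavailable, and Theorem 4.2 shows that the phases can touch on a set of full dimension. We use a differential inequality for the slope of $v$ instead. The classification of global solutions through the signs of directional derivatives is a standard idea for obstacle problems [13].

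Smooth sets were introduced by Hungerford [10], building on a construction of Kahane [11]; see also [1]. Their boundaries have full dimension by [10] and by Nicolau and Seco [12]. Condition (1.3) is the classical threshold for singular functions in Zygmund classes [11, 14, 16]. Our contribution is to show that the optimality condition forces Kahane smoothness, and that (1.3) is the exact threshold for the control problem. The construction in Section 4 is a variant of Kahane's stopped random walk, arranged to need nothing of $\omega$ beyond concavity.

## 2 Very weak solutions and Zygmund spaces on the boundary

Set $n:=d-1$ and let $\nu$ be the outer normal. For $v\in L^2(\Omega)$ let $z_v\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta z_v=v$. The very weak formulation says that the harmonic extension $H:L^2(\Gamma)\to L^2(\Omega)$ has the adjoint $H^*v=-\partial_\nu z_v$. Thus
$$
J(S,\alpha)=\|H\alpha_S-y\|_{L^2(\Omega)}^2+\lambda|\alpha|^2,\qquad y:=u_{\rm ref}-z_f .
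$$

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $y\in C^\omega(\overline\Omega)$ if $|y(x)-y(x')|\le C\omega(|x-x'|)$ for some $C$. Every function in $C(\overline\Omega)$ lies in one of these spaces. Since $z_f$ is Lipschitz, $y\in C^\omega(\overline\Omega)$ if and only if $u_{\rm ref}\in C^\omega(\overline\Omega)$.

Let $\Pi_k$, $k\ge0$, be the Littlewood–Paley projections on $\mathbf R^n$. The Zygmund space $\mathcal Z^s=B^s_{\infty,\infty}$ has the norm $\sup_k2^{ks}\|\Pi_kz\|_\infty$. On $\Gamma$ it is defined through charts. It is the Hölder space $C^s$ for non-integer $s>0$, and it contains $W^{s,\infty}$ for integer $s\ge0$. Pseudodifferential operators of order $m$ map $\mathcal Z^s$ to $\mathcal Z^{s-m}$; see [18, Chapter 13, §8].

**Theorem 2.1.**

(a) $K:=H^*H$ is a classical pseudodifferential operator on $\Gamma$ of order $-1$ with principal symbol $1/(2|\xi|)$.

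(b) $H^*$ is bounded from $C^{1/2}(\overline\Omega)$ to $\mathcal Z^{3/2}(\Gamma)$ and from $L^\infty(\Omega)$ to $\mathcal Z^1(\Gamma)$.

(c) There is a linear operator $E$ with $H^*E=I$ that is bounded from $\mathcal Z^1(\Gamma)$ to $L^\infty(\Omega)$ and from $\mathcal Z^3(\Gamma)$ to $W^{1,\infty}(\Omega)$.

Items (b) and (c) are a version of the classical fact that the Bergman projection maps $L^\infty$ onto the Bloch space [19].

*Proof.* ad (a): This is a known consequence of the calculus of Boutet de Monvel [4]; see [7]. The symbol is $\int_0^\infty e^{-2t|\xi|}\,dt$.

ad (b): The first bound is the Schauder estimate. For the second, let $|y|\le1$ and extend $y$ by zero. Let $\eta$ be a radial mollifier, and let $\kappa$ be the compactly supported radial vector field with $\operatorname{div}\kappa=\delta_0-\eta$. From $|\kappa|\le C|x|^{1-d}$ and $|\nabla\kappa|\le C|x|^{-d}$ we get $\|\kappa(\cdot+x)-\kappa\|_{L^1}\le C|x|^{1/2}$.

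For $0<r\le1$ set $\eta_r=r^{-d}\eta(\cdot/r)$ and $\kappa_r=r^{1-d}\kappa(\cdot/r)$. Then
$$
y=y*\eta_r+\operatorname{div}(y*\kappa_r),\qquad\|y*\eta_r\|_{C^{1/2}}\le Cr^{-1/2},\qquad\|y*\kappa_r\|_{C^{1/2}}\le Cr^{1/2}.
$$
The Schauder estimates in non-divergence and divergence form [9, Theorems 6.6, 8.33 and 8.34] give $H^*y=z_1+z_2$ with $\|z_1\|_{\mathcal Z^{3/2}}\le Cr^{-1/2}$ and $\|z_2\|_{\mathcal Z^{1/2}}\le Cr^{1/2}$. The choice $r=2^{-k}$ bounds the $k$-th Littlewood–Paley piece of $H^*y$ by $C2^{-k}$.

ad (c): Let $\rho\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance from $\Gamma$ near $\Gamma$. With $Z:=Hz$ define
$$
Ez:=-\Delta\big(\rho Z-\rho^2\,\nabla\rho\cdot\nabla Z\big).
$$
Expand this, using $\Delta Z=0$ and $|\nabla\rho|=1$ near $\Gamma$. The result is $Ez=-Z\Delta\rho+\rho\,\mathcal LZ$, where $\mathcal L$ is a second order operator with coefficients in $C^\infty(\overline\Omega)$.

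Let $\|z\|_{\mathcal Z^1}\le1$. For $r\le1$ we can split $z=z_1+z_2$ with $\|z_1\|_{C^{3/2}}\le Cr^{-1/2}$ and $\|z_2\|_\infty\le Cr$. The harmonic extensions obey the same bounds. Interior estimates at points with $\rho=r$ now give $\rho|\nabla^2Z|\le C$. Also $|Z|+\rho|\nabla Z|\le C$, so $Ez$ is bounded. If $z\in\mathcal Z^3$, then $Z\in C^2(\overline\Omega)$ and $\rho|\nabla^3Z|\le C\|z\|_{\mathcal Z^3}$, which bounds $\nabla Ez$.

For smooth $z$, the function $\rho Z-\rho^2\nabla\rho\cdot\nabla Z$ vanishes on $\Gamma$ and has inner normal derivative $z$. Hence $H^*Ez=z$. A general $z\in\mathcal Z^1$ is a uniform limit of smooth functions that are bounded in $\mathcal Z^1$. Their images under $E$ converge boundedly and pointwise, so the identity persists. ∎

**Definition 2.2.** A function $g\in L^\infty(\Gamma)$ is *Kahane smooth* if, locally uniformly in every chart, the difference of its means over two cubes with a common face tends to zero with their side length.

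A *blow-up* of $g$ in a chart is a weak-$*$ limit of functions $g(x_j+r_j\,\cdot)$, where $r_j\to0$ and the $x_j$ stay in a compact subset of the chart.

**Lemma 2.3.** For $g\in L^\infty(\Gamma)$ the following are equivalent.

(a) $g$ is Kahane smooth.

(b) Every point of $\Gamma$ lies in a chart in which all blow-ups of $g$ are constant.

(c) $g$ lies in the closure of $C^\infty(\Gamma)$ in $\mathcal Z^0(\Gamma)$.

*Proof.* A bounded function with equal means on all pairs of adjacent cubes is constant. By weak-$*$ compactness, the condition on cubes therefore holds in a chart exactly when all blow-ups in that chart are constant. In particular (a) implies (b).

Assume (b), and let $\phi$ be a cut-off function in such a chart. For $k\ge1$, the value $\Pi_k(\phi g)(x_k)$ is the integral of $(\phi g)(x_k+2^{-k}\cdot)$ against a fixed Schwartz function of mean zero. It therefore tends to zero for every sequence $(x_k)$. So the Littlewood–Paley series of $\phi g$ converges in $\mathcal Z^0$, and a partition of unity gives (c).

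Assume (c), and take any chart and any $\psi\in C_c^\infty(\mathbf R^n)$. The functionals $g\mapsto\int g(x_j+r_jx)\nabla\psi(x)\,dx$ are uniformly bounded on $\mathcal Z^0$ and tend to zero on smooth functions. So every blow-up has zero gradient, which gives (a). ∎

## 3 Stationary designs for continuous targets

A *design* is a tuple $S=(S_1,\dots,S_M)$ of disjoint measurable sets that cover $\Gamma$ up to a null set. It is *open* if all $S_i$ are open. Open designs are admissible in the sense of [17]. The *interface* $\Sigma(g)$ of a control $g$ is the set of points that have no neighbourhood on which $g$ is a.e. constant. For an open design, $\Sigma(\alpha_S)\subset\bigcup_i\partial S_i$.

The *switching function* of $g\in L^\infty(\Gamma)$ is
$$
w:=H^*(y-Hg)=H^*y-Kg\in\mathcal Z^1(\Gamma).
$$
For every $g'\in L^2(\Gamma)$,
$$
\|Hg'-y\|^2-\|Hg-y\|^2=\|H(g'-g)\|^2-2\int_\Gamma w\,(g'-g)\,dS. \tag{3.1}
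$$
In terms of the adjoint state $p$ of [17] we have $w=-\frac12\partial_\nu p$. The topological derivative in [17, Theorem 3.8] for replacing material $i$ by material $j$ is thus $2(\alpha_i-\alpha_j)w$.

**Definition 3.1.** The pair $(S,\alpha)$ is *stationary* if the switching function of $\alpha_S$ satisfies $(\alpha_i-\alpha_j)w\ge0$ a.e. on $S_i$ for all $i,j$.

With $g=\alpha_S$, $\underline\alpha=\min_i\alpha_i$ and $\overline\alpha=\max_i\alpha_i$, this is equivalent to
$$
\underline\alpha\le g\le\overline\alpha,\qquad g=\overline\alpha\ \text{ a.e. on }\{w>0\},\qquad g=\underline\alpha\ \text{ a.e. on }\{w<0\}. \tag{3.2}
$$

**Lemma 3.2.** Let $S$ be an $L^1$-local minimiser of $\mathcal J$, either among all designs or among open designs. Let $\alpha$ attain the minimum in (1.1). Then $(S,\alpha)$ is stationary. Conversely, if $(S,\alpha)$ is stationary, then $S$ minimises $J(\cdot,\alpha)$.

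*Proof.* The design $S$ is also a local minimiser of $J(\cdot,\alpha)$. Suppose that $(\alpha_i-\alpha_j)w(x_0)<0$ at a density point $x_0\in S_i$. Move the part $T$ of $S_i$ in a small geodesic ball about $x_0$ to $S_j$. In the open case, discard the boundary of the ball.

By (3.1), the cost changes by $2(\alpha_i-\alpha_j)\int_Tw+O(\|H\chi_T\|^2)$. The last term is $o(|T|)$, because $H$ is compact and $|T|^{-1/2}\chi_T\rightharpoonup0$. So the cost decreases, a contradiction. The converse follows from (3.1) and (3.2). ∎

**Reduction to a flat problem.** Until the end of Theorem 3.6, let $y\in C^\omega(\overline\Omega)$ and let $g$ be any function satisfying (3.2), possibly with infinitely many values. The case $\underline\alpha=\overline\alpha$ is trivial. Applying the same affine map to $g$ and $y$, we may assume $\underline\alpha=0$ and $\overline\alpha=1$. Let $\Lambda:=(-\Delta)^{1/2}$ on $\mathbf R^n$.

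**Lemma 3.3.** Every point of $\Gamma$ is the centre of a chart onto $B_3\subset\mathbf R^n$ with the following property. There are compactly supported $v\in\mathcal Z^1(\mathbf R^n)$ and $\gamma:\mathbf R^n\to[0,1]$ such that $\gamma=g$ on $B_2$,
$$
\gamma=1\ \text{ a.e. on }B_2\cap\{v>0\},\qquad\gamma=0\ \text{ a.e. on }B_2\cap\{v<0\}, \tag{3.3}
$$
and $h:=\Lambda v+\gamma$ satisfies
$$
\|\Pi_kh\|_\infty\le\varepsilon_k:=C\big(\omega(2^{-k/2})+2^{-k/4}\big). \tag{3.4}
$$

*Proof.* Use arc length if $n=1$ and isothermal coordinates if $n=2$. The metric is then $\sigma(x)^2|dx|^2$, and $K$ has principal symbol $\sigma/(2|\xi|)$. Take $\phi\in C_c^\infty(B_3;[0,1])$ with $\phi=1$ on $B_2$, and set $v:=2\phi\sigma^{-1}w$ and $\gamma:=\phi g$. Then (3.3) holds, and
$$
h=\Lambda(2\phi\sigma^{-1}H^*y)+\big[\phi g-\Lambda(2\phi\sigma^{-1}Kg)\big].
$$
Comparing principal symbols gives $2\phi\sigma^{-1}Kg-(1-\Delta)^{-1/2}(\phi g)\in\mathcal Z^2$. Moreover, $\Lambda$ maps $\mathcal Z^{s+1}$ to $\mathcal Z^s$, and $I-\Lambda(1-\Delta)^{-1/2}$ maps $L^\infty$ to $\mathcal Z^1$. So the bracket lies in $\mathcal Z^1$.

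Extending and mollifying $y$, write $y=y_1+y_2$ with $\|y_1\|_{C^{1/2}}\le Cr^{-1/2}$ and $\|y_2\|_\infty\le C\omega(r)$. By Theorem 2.1(b), the $k$-th piece of the first term of $h$ is at most $C2^{-k/2}r^{-1/2}+C\omega(r)$. Choose $r=2^{-k/2}$. ∎

Let $P_t$ be the Poisson kernel of the half-space. Let $V,G,F$ be the Poisson extensions of $v,\gamma,h$. Then
$$
\partial_tV=G-F,\qquad t|\nabla^2V|\le C,\qquad\lim_{t\to0}\,\sup_x\,t|\nabla F(x,t)|=0. \tag{3.5}
$$
The second statement is the usual description of $\mathcal Z^1$ by Poisson integrals [15, Chapter V]. The third follows from $t|\nabla F|\le C\sum_k\varepsilon_k\min\{2^kt,(2^kt)^{-1}\}$ for $t\le1$.

**Growth of the switching function.** A Zygmund function may grow like $r|\log r|$ away from a zero. The sign condition (3.3) removes the logarithm.

**Lemma 3.4.** There is $L$ such that every $x_0\in B_{3/2}$ with $v(x_0)=0$ satisfies
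$$
|\nabla_xV(x_0,t)|\le L\quad(t>0),\qquad|v(x)|\le L|x-x_0|\quad(x\in\mathbf R^n).
$$

*Proof.* Put $q(t):=\nabla_xV(x_0,t)$. By (3.5),
$$
|v(x)-V(x,t)+t\,\partial_tV(x,t)|\le\int_0^ts\,|\partial_s^2V(x,s)|\,ds\le Ct.
$$
Apply this at $x_0$ and at $x_0+tz$, and expand in $x$ at height $t$. We obtain
$$
|v(x_0+tz)-t\,q(t)\cdot z|\le C_0\,t\,(1+|z|^2). \tag{3.6}
$$
For a unit vector $e$,
$$
t\,\partial_eG(x_0,t)=\int k_e(z)\,\gamma(x_0+tz)\,dz,\qquad k_e:=-\partial_eP_1 .
$$
The kernel $k_e$ is integrable and has the sign of $e\cdot z$. Set $c_0:=\int_{e\cdot z>0}k_e>0$. Choose first $R$ and then $L_0$ so large that $|k_e|$ has integral at most $c_0/2$ outside
$$
W_e:=\{z:\ |z|\le R,\ |e\cdot z|>C_0(1+R^2)/L_0\}.
$$
Choose $t_0\le1/(4R)$ such that $t|\nabla F|\le c_0/4$ for $t\le t_0$. None of these choices depends on $e$ or $x_0$.

Suppose $t\le t_0$ and $|q(t)|\ge L_0$, and let $e=q(t)/|q(t)|$. By (3.6) and (3.3), $\gamma(x_0+tz)=\chi_{\{e\cdot z>0\}}$ for a.e. $z\in W_e$. Hence
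$$
t\,\frac d{dt}|q(t)|=t\,\partial_eG(x_0,t)-t\,\partial_eF(x_0,t)\ge\frac{c_0}2-\frac{c_0}4>0 .
$$
Thus $|q|$ increases on all of $[t,t_0]$. It follows that $|q(t)|\le\max\{L_0,|q(t_0)|\}$ for all $t\le t_0$. For $t\ge t_0$ we have $|q(t)|\le C\|v\|_\infty/t_0$. This proves the first bound. The second follows from (3.6) with $|z|=1$. ∎

**Blow-ups.** We next classify the limits that occur under rescaling.

**Lemma 3.5.** Let $n\in\{1,2\}$. Let $U$ be harmonic in $\mathbf R^{n+1}_+$, continuous on its closure and of class $H^1$ on bounded subsets. Assume
$$
|\nabla_xU|\le C+C\log(1+|x|/t),\qquad\partial_tU=P_t*\beta-c,
$$
where $c\in\mathbf R$ and $0\le\beta\le1$. Assume also that $\beta=1$ a.e. on $\{U(\cdot,0)>0\}$ and $\beta=0$ a.e. on $\{U(\cdot,0)<0\}$. Then $\beta$ is constant.

*Proof.* Fix a unit vector $e\in\mathbf R^n$ and $s>0$, and let $D(x,t):=U(x+se,t)-U(x,t)$. For $\psi\in H^1(\mathbf R^{n+1}_+)$ with bounded support,
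$$
\int\nabla D\cdot\nabla\psi=-\int\big(\beta(x+se)-\beta(x)\big)\psi(x,0)\,dx .
$$
Where $D(x,0)>0$, we have $U(x+se,0)>0$ or $U(x,0)<0$. In either case $\beta(x+se)\ge\beta(x)$ a.e. Take $\psi=\zeta\min\{D^+/\delta,1\}$ with $0\le\zeta\in C_c^\infty(\mathbf R^{n+1})$ and let $\delta\to0$. This gives $\int\nabla D^+\cdot\nabla\zeta\le0$.

So the even reflection of $D^+$ is subharmonic, and likewise that of $D^-$. Divide by $s$ and let $s\to0$. It follows that the even reflections $u_\pm$ of $(\partial_eU)^\pm$ are subharmonic in $\mathbf R^{n+1}$.

By the gradient bound, the means of $u_\pm$ over balls centred at the origin are bounded. The sub-mean value inequality on large balls then shows that $u_\pm$ are bounded. It also shows that these means tend to $\operatorname{ess\,sup}u_\pm$ as the radius tends to infinity. Hence, if $u_+\not\equiv0$, the set $\{u_+>0\}$ has density one at infinity, and the same holds for $u_-$. Since $u_+u_-=0$ a.e., one of them vanishes. Thus $\partial_eU$ has a sign for every $e$.

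If $n=2$, the closed set $\{e:\partial_eU\ge0\}$ and its antipode cover the circle, so they meet. Then $U$ is independent of one direction. In both cases $u_\pm$ are therefore bounded subharmonic functions of two variables, and hence constant. So $\nabla_xU$ is constant and $\nabla_x(P_t*\beta)=\partial_t\nabla_xU=0$. ∎

**Theorem 3.6 (regularity of the control).** Let $u_{\rm ref}\in C^\omega(\overline\Omega)$ and let $g$ satisfy (3.2).

(a) $g$ is Kahane smooth.

(b) If (1.3) holds, then $g$ has vanishing mean oscillation.

*Proof.* Work in the chart of Lemma 3.3. Let $x_j\in B_1$, $r_j\to0$ and $\gamma_j:=\gamma(x_j+r_j\cdot)\overset{*}{\rightharpoonup}\beta$. We pass to subsequences freely.

ad (a): By Lemma 2.3 it suffices to show that $\beta$ is constant. If $\operatorname{dist}(x_j,\{v=0\})/r_j\to\infty$, then (3.3) gives $\beta\equiv0$ or $\beta\equiv1$. Otherwise we replace $x_j$ by a nearest zero of $v$, which only translates $\beta$. Define
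$$
U_j(x,t):=r_j^{-1}V(x_j+r_jx,r_jt)-t\,\partial_tV(x_j,r_j).
$$
Then $U_j(0,0)=0$, $\partial_tU_j(0,1)=0$ and $t|\nabla^2U_j|\le C$. By Lemma 3.4, $|\nabla_xU_j(0,t)|\le L$ for all $t$. Integrate the Hessian from $(x,t)$ to $(x,t+|x|)$, then to $(0,t+|x|)$, and for $\partial_tU_j$ on to $(0,1)$. This gives
$$
|\nabla_xU_j|\le C+C\log(1+|x|/t),\qquad|\partial_tU_j|\le C+C\log(1+|x|/t)+C|\log t| .
$$
So $(U_j)$ is bounded in $W^{1,p}$ on bounded sets for every $p<\infty$. A subsequence converges locally uniformly on the closed half-space to a harmonic function $U$.

By (3.5), $F(x_j+r_jx,r_jt)-F(x_j,r_j)\to0$ for fixed $x$ and $t>0$. Hence $\partial_tU=P_t*\beta-(P_1*\beta)(0)$. Condition (3.3) passes to the limit, and Lemma 3.5 shows that $\beta$ is a constant $m$.

ad (b): It suffices to prove that $\gamma_j\to m$ in $L^2_{\rm loc}$. This is automatic if $m\in\{0,1\}$. Let $0<m<1$. We are then in the second case above, and $U(\cdot,0)=0$. The functions $v_j:=U_j(\cdot,0)$ and $h_j:=h(x_j+r_j\cdot)$ satisfy
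$$
\Lambda v_j=h_j-\gamma_j,\qquad|v_j(x)|\le L|x|,\qquad v_j\to0\ \text{ locally uniformly}.
$$

By (1.3) and (3.4), $\sum\varepsilon_k^2<\infty$. Consider a ball of radius $2^{-N}$. On it, $\sum_{k\le N}\Pi_kh$ oscillates by at most $C\sum_{k\le N}2^{k-N}\varepsilon_k$. The mean square of $\sum_{k>N}\Pi_kh$ over the ball is at most $C\sum_{k>N}\varepsilon_k^2$. To see this, multiply by a rescaled Schwartz function that is at least $1$ on the ball and has spectrum in $\{|\xi|\le2^{N-2}\}$. The spectra of the resulting terms have bounded overlap, so Plancherel's theorem applies. Both bounds tend to zero as $N\to\infty$. Hence, for fixed $R$, there are constants $c_j$ with $h_j-c_j\to0$ in $L^2(B_R)$.

Let $0\le\psi\in C_c^\infty(B_R)$ with $\psi\not\equiv0$, and let $\zeta\in C_c^\infty(\mathbf R^n)$ equal $1$ on $B_{2R}$. Write
$$
\Lambda(\psi v_j)=\psi\,(h_j-\gamma_j)-\psi\,\Lambda\big((1-\zeta)v_j\big)+[\Lambda,\psi](\zeta v_j).
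$$
On $B_R$, the gradient of $\Lambda((1-\zeta)v_j)$ is bounded by $C\int_{|x|>2R}|v_j||x|^{-n-2}dx$. This tends to zero by dominated convergence. The commutator $[\Lambda,\psi]$ is bounded on $L^2$, since $|\xi|$ is Lipschitz. Outside $B_{2R}$ the last term is at most $C\|\psi v_j\|_\infty|x|^{-n-1}$. So that term tends to zero in $L^1(\mathbf R^n)$. Altogether, with new constants $c_j$,
$$
\big\|\Lambda(\psi v_j)-\psi\,(c_j-\gamma_j)\big\|_{L^1(\mathbf R^n)}\to0. \tag{3.7}
$$
Since $\int\Lambda(\psi v_j)=0$ and $\gamma_j\overset{*}{\rightharpoonup}m$, we get $c_j\to m$.

For large $j$, (3.3) and $0\le P_t*\gamma_j\le1$ give
$$
\int\Lambda(\psi v_j)\,\gamma_j=\lim_{t\to0}\frac1t\int\psi v_j\,(\gamma_j-P_t*\gamma_j)\ge0 .
$$
Testing (3.7) with $\gamma_j-m$ therefore yields $0\le-\int\psi(\gamma_j-m)^2+o(1)$. This proves (b). ∎

**Main result on stationary designs.**

**Theorem 3.7.** Let $S$ be a design and $\alpha\in\mathbf R^M$.

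(a) The pair $(S,\alpha)$ is stationary for some $u_{\rm ref}\in C(\overline\Omega)$ if and only if $\alpha_S$ is Kahane smooth.

(b) In that case, $\Sigma(\alpha_S)\cap O$ has Hausdorff dimension $d-1$ for every open set $O\subset\Gamma$ that meets $\Sigma(\alpha_S)$.

(c) If $(S,\alpha)$ is stationary for some $u_{\rm ref}\in C^\omega(\overline\Omega)$ with $\omega$ satisfying (1.3), then $\alpha_S$ is constant.

*Proof.* Let $g=\alpha_S$.

ad (a): Necessity is Theorem 3.6(a). Conversely, let $g$ be Kahane smooth and set $y:=EKg$. By Lemma 2.3 and Theorem 2.1, $y$ is a uniform limit of Lipschitz functions, so $y\in C(\overline\Omega)$. Its switching function is zero.

ad (b): For two values this follows from (a) and [12]. We give a direct proof for any $M$. Work in a coordinate ball, compactly contained in $O$, on which $g$ is not constant. Choose an interval $[m-\eta,m+\eta]$ that contains no $\alpha_i$ and lies between two values taken there on sets of positive measure. Means over cubes depend continuously on the centre. So there are arbitrarily small cubes $Q_0\subset O$ with mean $g_{Q_0}=m$.

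Fix $0<\delta<0.1$. If $Q_0$ is small, then $|g_{Q'}-g_Q|\le\delta\eta$ for every dyadic subcube $Q$ of $Q_0$ and every child $Q'$ of $Q$. Let
$$
\Psi(s):=\big((1-s^2)^+\big)^2,\qquad\Psi_Q:=\Psi\big((g_Q-m)/\eta\big).
$$
The function $\Psi$ is convex on each of the half-lines $\pm s\ge0.6$. It also satisfies $\Psi''\ge-4$, and $\Psi\ge1/4$ on $[-0.7,0.7]$. Use Jensen's inequality if $|g_Q-m|\ge0.7\eta$, and Taylor's formula otherwise. In both cases
$$
\sum_{Q'\text{ child of }Q}\Psi_{Q'}\ge2^n(1-8\delta^2)\,\Psi_Q .
$$
Give $Q_0$ mass one, and divide the mass of each cube among its children in proportion to $\Psi_{Q'}$. By induction, a cube $Q$ of generation $k$ receives mass at most $(2^n(1-8\delta^2))^{-k}\Psi_Q$. The limit measure $\mu$ thus satisfies $\mu(B_r(x))\le Cr^s$ with $s=n+\log_2(1-8\delta^2)$.

Each point of $\operatorname{supp}\mu$ lies in arbitrarily small closed cubes with $|g_Q-m|<\eta$, and so belongs to $\Sigma(g)$. The mass distribution principle shows that the dimension is at least $s$. Let $\delta\to0$.

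ad (c): On the cubes $Q_0$ above, the mean oscillation of $g$ is at least $\eta$. By Theorem 3.6(b), $\Sigma(g)$ must therefore be empty. Since $\Gamma$ is connected, $g$ is constant. ∎

**Remark 3.8.** Under (1.3), problem (1.1) has no solution as soon as some design is better than all designs with constant control. There may even be no stationary pair. Take the unit ball, $f=0$, $a=b=(-1,1)$ and an odd target satisfying (1.3). If one of the constants $\pm1$ were stationary, so would be the other. But (3.1) and the injectivity of $H$ show that (3.2) has at most one solution.

## 4 Construction of optimal designs

### 4.1 A stopped random walk with smooth steps

For an integer $A$, the intervals $[iA^{-k},(i+1)A^{-k}]$, $i\in\mathbf Z$, form *generation* $k$.

**Lemma 4.1.** There are an integer $A\ge8$ and a constant $C$ with the following property. Let $0<\epsilon_k\le1/8$ and $\sum_{k\ge0}\epsilon_k^2=\infty$. Then there are smooth functions $g_k:\mathbf R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that:

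(a) $\delta_k:=g_{k+1}-g_k$ has mean zero on each interval of generation $k$, and
$$
|\delta_k|\le2\epsilon_k,\qquad|\delta_k'|\le C\epsilon_kA^k,\qquad|g_k''|\le CA^{2k};
$$

(b) there are disjoint open sets $O_0\supset(-\infty,0)$ and $O_1\supset(1,\infty)$ that cover $\mathbf R$ up to a null set, with $g_k\to\chi_{O_1}$ on $O_0\cup O_1$.

*Proof.* Fix a smooth $g_0:\mathbf R\to[0,1]$ with the required values outside $(0,1)$. Fix $\psi\in C_c^\infty((0,\frac12);[0,1])$ with $\psi=1$ on $[\frac18,\frac38]$. For an interval $I$, let $\psi_I$ be the copy of $\psi$ under the increasing affine map $[0,1]\to I$. Let $\tilde\psi_I$ be its translate to the right half of $I$.

Put $\ell_k:=A^{-k}\|g_k'\|_\infty$, and call $k$ *active* if $\ell_k\le\epsilon_k/8$. For inactive $k$ let $\delta_k=0$. For active $k$ define, on each interval $I$ of generation $k$,
$$
\delta_k:=\theta_I\psi_I-c_I\tilde\psi_I,\qquad c_I:=\frac{\int\theta_I\psi_I}{\int\psi_I},\qquad
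\theta_I:=\begin{cases}-g_k&\text{if }\min_Ig_k<\epsilon_k,\\ 1-g_k&\text{if }\max_Ig_k>1-\epsilon_k,\\ \epsilon_k&\text{otherwise.}\end{cases}
$$

ad (a): At an active step $g_k$ oscillates by at most $\epsilon_k/8$ on $I$. So the three cases are exclusive, $|\theta_I|,|c_I|\le2\epsilon_k$, and $0\le g_{k+1}\le1$. The mean of $\delta_k$ over $I$ is zero by the choice of $c_I$. Differentiation gives
$$
|\delta_k'|+|g_{k+1}'|\le C_1\epsilon_kA^k,\qquad|g_{k+1}''|\le|g_k''|+C_1A^{2k},
$$
where $C_1$ depends only on $\psi$. This proves (a). We take for $A$ a multiple of $8$ with $A\ge C_1$.

ad (b): If $k$ is active, then $\ell_{k+1}\le\epsilon_k$. If $k$ is inactive, then $\ell_{k+1}=\ell_k/A$ and $\epsilon_k<8\ell_k$. So a run of inactive indices following an active index $k$ contributes at most $128\epsilon_k^2$ to $\sum\epsilon_j^2$. An initial run contributes at most $128\ell_0^2$. Hence
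$$
\sum_{k\text{ active}}\epsilon_k^2=\infty. \tag{4.1}
$$

Call an interval of generation $k$ *frozen* if $g_k\equiv0$ or $g_k\equiv1$ on it. All later increments vanish there. Let $m_k$ be the total length of the other intervals of generation $k$. It is non-increasing in $k$. Set
$$
\mathcal E_k:=\int_0^1g_k^2-m_k\in[-1,1].
$$
This quantity does not decrease at inactive steps.

Let $k$ be active and let $I$ be unfrozen. Since $\delta_k$ has mean zero on $I$,
$$
\int_I(g_{k+1}^2-g_k^2)\ge\int_I\delta_k^2-\frac{\epsilon_k}4\int_I|\delta_k| .
$$
In the third case of the definition of $\theta_I$, the right-hand side is at least $\epsilon_k^2|I|/4$. In the first two cases it is at least $-\epsilon_k^2|I|/2$, but children of $I$ of total length at least $|I|/4$ become frozen. In all cases $I$ contributes at least $\epsilon_k^2|I|/4$ to $\mathcal E_{k+1}-\mathcal E_k$.

Thus $\mathcal E_{k+1}-\mathcal E_k\ge\epsilon_k^2m_k/4$ for active $k$, and (4.1) forces $m_k\to0$. Let $O_0$ and $O_1$ consist of the two open half-lines together with the interiors of the frozen intervals with value $0$ and $1$, respectively. ∎

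### 4.2 The target

**Theorem 4.2.** Let $\omega$ be a modulus with $\int_0^1\omega(t)^2\,dt/t=\infty$. Assume that the box $[a,b]$ contains a vector with two different entries. Then there are $u_{\rm ref}\in C^\omega(\overline\Omega)$, an open design $S$ and $\alpha^*\in[a,b]$ such that:

(a) $(S,\alpha^*)$ minimises $J$ over all designs and all $\alpha\in[a,b]$, and every minimiser has the control $\alpha_S^*$;

(b) $\alpha_S^*$ takes exactly two values, and its interface has Hausdorff dimension $d-1$;

(c) the switching function is $C^\infty$ and non-zero almost everywhere.

*Proof.* *Step 1: the step sizes.* Normalise $\omega(1)=1$. The function $\omega(t)/t$ is continuous and non-increasing. It is unbounded because the integral diverges. So there are $1=t_0>t_1>\dots\to0$ with $\omega(t_k)=A^{2k}t_k$. Put $\epsilon_k:=\omega(t_k)/8$. For $t_{k+1}\le t\le t_k$,
$$
\max\{8\epsilon_{k+1},A^{2k}t\}\le\omega(t)\le8\epsilon_k\min\{1,A^2t/t_k\}. \tag{4.2}
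$$
The upper bound gives $\int_{t_{k+1}}^{t_k}\omega^2\,dt/t\le C\epsilon_k^2$. Hence $\sum\epsilon_k^2=\infty$, and Lemma 4.1 applies.

*Step 2: the sets.* By Sard's theorem there is $\varphi\in C^\infty(\Gamma)$ whose range contains $[-1,2]$ and which has no critical value in $[0,1]$. The sets $T_0:=\varphi^{-1}(O_0)$ and $T_1:=\varphi^{-1}(O_1)$ are open, disjoint and non-empty. They cover $\Gamma$ up to a null set.

Let $X$ be a smooth vector field on $\Gamma$ with $X\varphi=1$ on $\varphi^{-1}([0,1])$. The primitive $D_k(s):=\int_0^s\delta_k$ is supported in $[0,1]$ and bounded by $2\epsilon_kA^{-k}$. Since $\delta_k\circ\varphi=X(D_k\circ\varphi)$, Lemma 4.1(a) gives
$$
\|\delta_k\circ\varphi\|_{\mathcal Z^{-1}}\le C\epsilon_kA^{-k},\qquad\|\delta_k\circ\varphi\|_{\mathcal Z^1}\le C\epsilon_kA^k .
$$
So the $j$-th Littlewood–Paley piece of $\delta_k\circ\varphi$ is at most $C\epsilon_k\min\{2^jA^{-k},2^{-j}A^k\}$. Sum over $k\ge N$ and use that $\epsilon_k$ is non-increasing. Together with the bound on $g_N''$, this gives
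$$
\|\chi_{T_1}-g_N\circ\varphi\|_{\mathcal Z^0}\le C\epsilon_N,\qquad\|g_N\circ\varphi\|_{\mathcal Z^2}\le CA^{2N}.
$$
By Theorem 2.1, the function $Y:=EK\chi_{T_1}$ satisfies
$$
|Y(x)-Y(x')|\le C\big(\epsilon_N+A^{2N}|x-x'|\big)\quad\text{for every }N .
$$
If $t_{k+1}\le|x-x'|\le t_k$, take $N=k+1$ and use the lower bound in (4.2). It follows that $Y\in C^\omega(\overline\Omega)$.

*Step 3: the values.* For $\tau>0$ let
$$
\Theta(\alpha):=\lambda|\alpha|^2-2\tau\big(\max_i\alpha_i-\min_i\alpha_i\big).
$$
Fix $\tau$ so large that a minimiser $\alpha^*$ of $\Theta$ on $[a,b]$ has two different entries. Assign $T_0$ to an index where $\alpha^*$ is smallest and $T_1$ to an index where it is largest. Leave the other sets empty. This defines $S$, and we set $g:=\alpha_S^*$.

Choose non-negative $w_0,w_1\in C^\infty(\Gamma)$ with integral one such that $\{w_0>0\}=T_0$ and $\{w_1>0\}=T_1$. Set
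$$
w:=\tau(w_1-w_0),\qquad u_{\rm ref}:=z_f+E(Kg+w).
$$
By Step 2, $u_{\rm ref}\in C^\omega(\overline\Omega)$. The switching function of $g$ is $w$, which proves (c).

Let $(S',\alpha')$ be any competitor, with control $g'$. Then $\int wg'\le\tau(\max_i\alpha_i'-\min_i\alpha_i')$, with equality for $(S,\alpha^*)$. By (3.1),
$$
J(S',\alpha')-J(S,\alpha^*)\ge\|H(g'-g)\|^2+\Theta(\alpha')-\Theta(\alpha^*)\ge\|H(g'-g)\|^2 .
$$
Since $H$ is injective, this proves (a). Item (b) follows from Theorem 3.7(b). ∎

## 5 Discontinuous targets and regular interfaces

By Theorem 3.7, a regular interface requires a discontinuous target. We now compute how large the discontinuity must be. For $x_0\in\Gamma$ let
$$
\operatorname{osc}(u_{\rm ref},x_0):=\lim_{r\to0}\Big(\operatorname*{ess\,sup}_{\Omega\cap B_r(x_0)}u_{\rm ref}-\operatorname*{ess\,inf}_{\Omega\cap B_r(x_0)}u_{\rm ref}\Big).
$$
We say that $g$ *jumps from $\alpha_j$ to $\alpha_i$ at $x_0$* if there is a unit tangent vector $e$ with the following property. Outside a subset of $\Gamma$ of density zero at $x_0$, we have $g=\alpha_i$ where $(x-x_0)\cdot e>0$ and $g=\alpha_j$ where $(x-x_0)\cdot e<0$. This holds at every point of a $C^1$ interface between $S_i$ and $S_j$.

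**Theorem 5.1.**

(a) Let $(S,\alpha)$ be stationary for $u_{\rm ref}\in L^\infty(\Omega)$, and let $\alpha_S$ jump from $\alpha_j$ to $\alpha_i$ at $x_0$. Then
$$
\operatorname{osc}(u_{\rm ref},x_0)\ge\tfrac12|\alpha_i-\alpha_j| .
$$

(b) Let $\Omega$ be the unit ball. Every pair $(S,\alpha)$ is stationary for a bounded target whose oscillation at each boundary point is half that of $\alpha_S$. In particular, the constant in (a) cannot be increased.

*Proof.* Let $g=\alpha_S$.

ad (a): Assume $\alpha_i>\alpha_j$, $x_0=0$, $e=e_1$ and $\nu(0)=-e_d$. By stationarity, $w\ge0$ a.e. on $\{g=\alpha_i\}$ and $w\le0$ a.e. on $\{g=\alpha_j\}$. So $w(0)=0$, and $x_1w(x)\ge0$ outside a set $N\subset\Gamma$ of density zero at $0$. Since $w\in\mathcal Z^1$, we have $|w(x)|\le C|x|(1+|\log|x||)$.

The function $\Phi(x):=x_1x_d|x|^{-d-2}$ is harmonic away from the origin. For small $r>0$ we have $|x+re_d|\ge c(|x|+r)$ on $\overline\Omega$. So $\Phi_r:=\Phi(\cdot+re_d)$ is harmonic near $\overline\Omega$, and
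$$
\int_\Gamma w\,\Phi_r\,dS=\int_\Omega(y-Hg)\,\Phi_r\,dx. \tag{5.1}
$$

We first bound the left-hand side from below. On $\Gamma$ we have $|x_d|\le C|x|^2$, and thus
$$
\Phi_r=rx_1|x+re_d|^{-d-2}+O(|x|^{1-d}).
$$
The error term contributes $O(1)$. The main term contributes at least
$$
-C\int_N\frac{r|x|^2(1+|\log|x||)}{(|x|+r)^{d+2}}\,dS=-o(|\log r|),
$$
as one sees by substituting $x=rz$ and using that $N$ has density zero.

Now consider the right-hand side. Let $\theta\in(0,\pi)$ be the polar angle in the $(x_1,x_d)$-plane. As $s\to0$, the functions $(Hg)(s\,\cdot)$ converge boundedly and pointwise on $\{x_d>0\}$ to
$$
u_0:=\alpha_i-(\alpha_i-\alpha_j)\,\theta/\pi .
$$
Indeed, the Poisson kernel of $\Omega$ is bounded by $C\rho(x)|x-x'|^{-d}$. So every limit point is a bounded harmonic function with boundary values $\alpha_i$ for $x_1>0$ and $\alpha_j$ for $x_1<0$.

On the upper unit hemisphere $\mathbb S_+$ we have $\Phi=\frac12(x_1^2+x_d^2)\sin2\theta$. Since $\int_0^\pi\theta\sin2\theta\,d\theta=-\pi/2$, there is $c_d>0$ such that
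$$
\int_{\mathbb S_+}\Phi=0,\qquad\int_{\mathbb S_+}|\Phi|=2c_d,\qquad\int_{\mathbb S_+}u_0\Phi=\frac{c_d}2(\alpha_i-\alpha_j).
$$
Up to an error $O(1)$, we may replace $\Phi_r$ in $\Omega$ by $\Phi\chi_{\{|x|>r\}}$. As $\Phi$ is homogeneous of degree $-d$, polar coordinates then bound the right-hand side of (5.1) from above by
$$
c_d\,|\log r|\,\Big(\operatorname{osc}(u_{\rm ref},0)-\tfrac12(\alpha_i-\alpha_j)+o(1)\Big).
$$
Comparing the two bounds proves (a).

ad (b): Let $\zeta\in C^\infty([0,1])$ vanish near $0$ and equal $1$ on $[\frac12,1]$. Set
$$
y_0(x):=\tfrac12\,\zeta(|x|)\,|x|^{-d/2}\,g(x/|x|).
$$
On spherical harmonics of degree $\ell$, the operator $K$ is multiplication by $1/(2\ell+d)$. The map $g\mapsto H^*y_0$ is multiplication by
$$
\frac12\int_0^1\zeta(s)\,s^{\ell+d/2-1}\,ds=\frac1{2\ell+d}+O(2^{-\ell}).
$$
So $z:=Kg-H^*y_0$ is smooth, and $Ez$ is Lipschitz. The target $u_{\rm ref}:=z_f+y_0+Ez$ has the stated oscillation and gives $w=0$. ∎

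## 6 Conclusion

For a target continuous up to the boundary, no design with a non-empty interface of dimension less than $d-1$ satisfies the optimality condition of [17]. For such targets, that theory therefore cannot be extended by an existence theorem for regular non-constant optimal designs, or by a theorem on convergence of the level-set method to regular non-constant stationary designs. Non-constant optimal controls do exist for suitable continuous targets, and the square Dini condition decides exactly which moduli allow them. We used $d\le3$ for the isothermal coordinates and in the last step of Lemma 3.5. Higher dimensions and non-smooth domains are not treated here.
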